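# The Optimal Dependence on $k$ in Dimension-Free Anticoncentration Bounds for Gaussian Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp anticoncentration inequality is proved for the $k$-th largest component of a centered Gaussian vector $X$ with unit variances and unrestricted correlations. Every interval of length $\varepsilon$ has probability at most $C\varepsilon(k+\sqrt k\,m_k)$, where $m_k$ is the positive part of the mean of this order statistic. Earlier dimension-free bounds had order $\varepsilon k(1+\mathrm E\|X\|_\infty)$. Both terms of the new bound are necessary. For intervals lying above $1$ and above the upper quartile, the bound improves to $C\varepsilon\sqrt k\,(1+m_k)$. Consequences for control of the $k$-family-wise error rate are given.

## Introduction

Let $X\sim\mathsf N(0,\Sigma)$ in $\mathbb R^p$ have $\mathrm E[X_j^2]=1$ for all $j$. For $1\le k\le p$, write $k\text{-max}(X)$ for its $k$-th largest component, and set
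$$F_k(t)=\Pr(k\text{-max}(X)\le t),\qquad m_k=\max\{0,\mathrm E[k\text{-max}(X)]\}.$$
The letters $C,c$ denote positive universal constants whose values may change between occurrences. The main result is the following.

**THEOREM 1.** *For every such $X$, every $k$ and every $\varepsilon>0$,*
$$\sup_{y\in\mathbb R}\Pr(k\text{-max}(X)\in[y,y+\varepsilon])\le C\varepsilon\,(k+\sqrt k\,m_k).$$

In the range where critical values of tests usually lie, the term linear in $k$ can be removed.

**THEOREM 2.** *If $y>\frac15+\sqrt{2\log(1/F_k(y))}$, then*
$$\Pr(k\text{-max}(X)\in[y,y+\varepsilon])\le C\varepsilon\sqrt k\,\big(m_k+\log^{3/2}(e/F_k(y))\big).$$
*In particular, the probability is at most $C\varepsilon\sqrt k\,(1+m_k)$ whenever $y\ge1$ and $F_k(y)\ge3/4$.*

Since $m_k\le\mathrm E\|X\|_\infty$, the next result shows that Theorem 1 has the exact worst-case order as a function of $k$ and $\mathrm E\|X\|_\infty$.

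**THEOREM 3.** *For every $k\ge1$ and $w\ge2$ there are a vector $X$ as above with $\mathrm E\|X\|_\infty\le w$, a real $y$ and an $\varepsilon>0$ such that $\Pr(k\text{-max}(X)\in[y,y+\varepsilon])\ge c\varepsilon(k+\sqrt k\,w)$.*

The proofs follow a review of earlier work and an outline of the argument. An application to multiple testing comes after them.

For $k=1$, a dimension-dependent bound follows from Nazarov (2003), and the dimension-free bound is due to Chernozhukov, Chetverikov and Kato (2015). For general $k$, Kozbur (2021) proved the bound $2\varepsilon k(1+\mathrm E\|X\|_\infty)$, which is the starting point of this paper. Ding et al. (2025) give a bound of the same product form. Giessing (2023) states bounds through the variance of the order statistic, which leave the dependence on $k$ implicit. Theorem 1 improves the order of Kozbur's bound by a factor of at least $\min\{\sqrt k,\,1+\mathrm E\|X\|_\infty\}$, and Theorem 2 improves it by a factor of at least $\sqrt k$ in the range $y\ge1$, $F_k(y)\ge3/4$.

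The closest recent work is Qin, Yao, Zhao and Zhou (2026). For $k\le p/2$, they show that the largest Gaussian surface area of a $k$-out-of-$p$ threshold of halfspaces lies between $c(k+\sqrt{k\log(p/k)})$ and $Ck\sqrt{\log(p/k)}$. Jensen's inequality applied to $ke^{\lambda\,k\text{-max}(X)}\le\sum_je^{\lambda X_j}$ gives $m_k\le\sqrt{2\log(p/k)}$. Thus Theorem 1 lowers their upper bound to the order of their lower bound for halfspaces with unit normals and a common offset, and it does so in dimension-free form.

The arguments of Kozbur and of Qin et al. both lose a factor $k$ through a random selection. The approach here is to contract the nonconvex set $\{k\text{-max}\le t\}$ toward the polyhedron $\{\max\le t-h\}$. If the polyhedron has probability $e^{-O(k)}$, Ehrhard's inequality bounds the density by $O(\sqrt k/h)$. Two further steps are needed. One obtains this probability bound with no reference to $p$. The other shows that $h$ can be taken of order $1/t$, up to a harmless factor, unless the density is already $O(k)$.

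In the four lemmas below, $\Sigma$ is nonsingular. This restriction is removed in the proof of the theorems. Write $X_j=\langle u_j,g\rangle$, where the $u_j$ are linearly independent unit vectors and $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^p$. Each $F_k$ is then smooth with values in $(0,1)$. Let $f_k=F_k'$ and $z_k=\Phi^{-1}\circ F_k$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Let $t_+=\max\{t,0\}$, and define
$$N(t)=\#\{j:X_j>t\},\qquad q=\frac1{1000k},\qquad Z(t)=\mathrm E\big[(1-q)^{N(t)}\big].$$
The function $Z$ is nondecreasing. Because $F_k(t)=\Pr(N(t)\le k-1)$ and $(1-q)^{k-1}\ge0.999$,
$$Z(t)\ge0.999\,F_k(t).\tag{1}$$

**LEMMA 1.** *For all $t\in\mathbb R$ and $h>0$,*
$$f_k(t)\le\frac{\phi(z_k(t))}{h}\Big(z_k(t)+\sqrt{2\log(1/F_1(t-h))}\Big).$$

**LEMMA 2.** *With $C_1=630$, for all $t\in\mathbb R$,*
$$f_1(t)\le C_1\big(1+t_+\sqrt{F_1(t)}\big),\qquad \frac{f_k(t)}{1002k}\le Z'(t)\le C_1\big(1+t_+\sqrt{Z(t)}\big).$$

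**LEMMA 3.** *If $s\ge\frac1{10}+\sqrt{2\log(1/Z(s))}$, then $\log(1/F_1(s))\le Ck\log^2(e/Z(s))$.*

**LEMMA 4.** *If $t\ge\frac3{20}+\sqrt{2\log(1/Z(t))}$, then*
$$f_k(t)\le C\sqrt k\,\big(m_k+\log^{3/2}(e/F_k(t))\big).$$
*If in addition $t\sqrt{Z(t)}\ge1$, then $f_k(t)\le C\sqrt k\,(1+m_k)$.*

Lemmas 2 and 3 are the main new steps. The factor $\sqrt{F_1(t)}$ in Lemma 2 sharpens the usual bound $f_1(t)\le C(1+t_+)$ in the lower tail. The function $Z$ comes from random thinning, a device that goes back to Clarkson and Shor (1989) and is also used by Qin et al. (2026).

The following known results are used. In (A)–(C), $\gamma$ is the standard Gaussian measure in any dimension.

**(A)** (Ehrhard's inequality; Latała, 1996; Borell, 2003.) If $\theta\in[0,1]$, and $A$, $B$ and $(1-\theta)A+\theta B$ are Borel sets with $\gamma(A),\gamma(B)\in(0,1)$, then
$$\Phi^{-1}\big(\gamma((1-\theta)A+\theta B)\big)\ge(1-\theta)\Phi^{-1}(\gamma(A))+\theta\,\Phi^{-1}(\gamma(B)).$$

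**(B)** (Latała and Oleszkiewicz, 2005.) If $D$ is a symmetric convex body with inradius $\rho$ and $\gamma(D)\le1/2$, then $\gamma(aD)\le(2a)^{\rho^2/4}\gamma(D)$ for $a\in[0,1]$.

**(C)** (Nakamura and Tsuji, 2025, Theorem 1.2, extending Royen, 2014.) If $S_1,\dots,S_J$ are convex sets with $\int_{S_i}x\,d\gamma=0$ for each $i$, then $\gamma(\bigcap_iS_i)\ge\prod_i\gamma(S_i)$.

**(D)** (Grünbaum's inequality; see Lovász and Vempala, 2007.) A log-concave probability measure gives mass at least $1/e$ to every closed halfspace containing its barycenter.

**(E)** (Cramér's lower bound; Dembo and Zeitouni, 1998, Section 2.2.) Let $\bar\xi_n$ be the average of $n$ independent copies of a random vector $\xi$ with everywhere finite Laplace transform. For every $b$ and $\delta>0$,
$$\liminf_n n^{-1}\log\Pr(|\bar\xi_n-b|<\delta)\ge\inf_\theta\log\mathrm E\,e^{\langle\theta,\xi-b\rangle}.$$

**(F)** (Gaussian Poincaré and isoperimetric inequalities.) A 1-Lipschitz function $\psi(g)$ with median $M$ has variance at most $1$, and $\Pr(\psi(g)\le M+r)\ge\Phi(r)$ for $r\ge0$.

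For $G\subseteq\{1,\dots,p\}$, let $K_t^G=\{x:\langle u_j,x\rangle\le t\text{ for all }j\in G\}$. Write $K_t$ when $G$ is the full index set, so that $\gamma(K_t)=F_1(t)$.

## Proof of Lemma 1

Let $A_t$ be the set of $x$ for which at most $k-1$ of the numbers $\langle u_j,x\rangle$ exceed $t$. Then $\gamma(A_t)=F_k(t)$. If $\langle u_j,x\rangle\le t$ and $x'\in K_{t-h}$, then $\langle u_j,(1-\theta)x+\theta x'\rangle\le t-\theta h$. Hence
$$(1-\theta)A_t+\theta K_{t-h}\subseteq A_{t-\theta h},\qquad0\le\theta\le1.$$
All these sets are finite unions of polyhedra, so (A) gives
$$z_k(t)-z_k(t-\theta h)\le\theta\,\big(z_k(t)-z_1(t-h)\big).$$
Divide by $\theta h$ and let $\theta\downarrow0$. The lemma follows from $f_k=\phi(z_k)z_k'$ and the inequality $-\Phi^{-1}(a)\le\sqrt{2\log(1/a)}$. $\blacksquare$

## Proof of Lemma 2

Let $\sigma_j(t)=\phi(t)\Pr(X_l\le t\text{ for all }l\mid X_j=t)$. This is the $j$-th partial derivative of the joint distribution function of $X$ at $(t,\dots,t)$, so $f_1=\sum_j\sigma_j$.

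The conditional probability is the probability that $X_l-\Sigma_{lj}X_j\le(1-\Sigma_{lj})t$ for all $l$. Thus $f_1/\phi$ is nondecreasing, as observed by Chernozhukov, Chetverikov and Kato (2015). Integrating over $[t,\infty)$ gives $f_1(t)\le\phi(t)/(1-\Phi(t))$, which is at most $2$ for $t\le1$.

Fix $t$ and write $F=F_1(t)$ and $f=f_1(t)$. For the first assertion it remains to treat the case
$$t\ge1,\qquad f\ge8,\qquad f\ge tF.$$
The idea is to bound, from both sides, the probability that $K_t$ contains a short random segment.

*Lower bound.* Put $\eta=F/(4f)\le1/(4t)$ and $s=t-\eta$. For $r\in[s,t]$,
$$f_1(r)\le f\,\phi(r)/\phi(t)\le fe^{t\eta}\le2f,$$
so $F_1(s)\ge F/2$.

Let $a=s/t\ge3/4$, let $g'$ be an independent copy of $g$, and set $g_\pm=ag\pm\sqrt{1-a^2}\,g'$. These are standard Gaussian vectors with cross-covariance $(2a^2-1)I$, and $2a^2-1>0$. They can therefore be represented as conditionally independent and identically distributed given a common Gaussian component. Jensen's inequality gives $\Pr(g_+\in K_s,\ g_-\in K_s)\ge F_1(s)^2$. Since $K_s=aK_t$,
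$$\Pr(g+\tau g'\in K_t,\ g-\tau g'\in K_t)\ge F^2/4,\qquad\tau=\frac{\sqrt{1-a^2}}a\ge\sqrt{\eta/t}.\tag2$$

*Upper bound.* Define the norm $\|v\|=\sum_j\sigma_j(t)|\langle u_j,v\rangle|$, and let
$$H_v(r)=\gamma\{x:\langle u_j,x\rangle\le t-r|\langle u_j,v\rangle|\text{ for all }j\}.$$
For $r\ge0$, this is the probability that both $g+rv$ and $g-rv$ lie in $K_t$. The defining inequalities describe a convex set of pairs $(x,r)$, so $H_v$ is log-concave by Prékopa's theorem on marginals. Also $H_v(0)=F$ and $H_v'(0)=-\|v\|$. Therefore $H_v(\tau)\le Fe^{-\tau\|v\|/F}$, and (2) yields
$$F/4\le\mathrm E\exp(-\tau\|g'\|/F).\tag3$$

*Small values of the norm.* On a line parallel to $v$, the points $x\in K_t$ for which $x+rv$ or $x-rv$ lies outside $K_t$ form at most two intervals, each of length at most $r|v|$. Hence $F-H_v(r)\le2r|v|/\sqrt{2\pi}$, and so $\|v\|\le|v|$.

Consequently $\|g'\|$ has variance at most $1$ by (F). Its mean is $\sqrt{2/\pi}\,f\ge3f/4$. By Chebyshev's inequality, the body $D=\{v:\|v\|\le f/2\}$ has $\gamma(D)\le16/f^2\le1/4$. Its inradius is at least $f/2\ge4$. Now (B) gives
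$$\Pr(\|g'\|\le rf)=\gamma(2rD)\le(4r)^4$$
for $0\le r\le1/4$, and this bound is trivial for larger $r$.

Set $\lambda=\tau f/F$, so that $\lambda^2\ge f/(4tF)$. By (3),
$$\frac F4\le\int_0^\infty\lambda e^{-\lambda r}(4r)^4\,dr=\frac{24\cdot4^4}{\lambda^4}\le24\cdot4^6\,\frac{t^2F^2}{f^2}.$$
Thus $f\le630\,t\sqrt F$, which proves the first assertion.

*Thinning.* Let $G$ contain each index independently with probability $q$. Then $Z(t)=\mathrm E_G\,\gamma(K_t^G)$. Apply the first assertion to each subvector $(X_j)_{j\in G}$, noting that the empty set contributes nothing to the derivative. Averaging over $G$ and using concavity of the square root gives the upper bound on $Z'$.

Finally, $Z=\sum_{i\ge1}q(1-q)^{i-1}F_i$, with $F_i\equiv1$ for $i>p$. Hence $Z'\ge q(1-q)^{k-1}f_k\ge f_k/(1002k)$. $\blacksquare$

## Proof of Lemma 3

Write $Z=Z(s)$ and $\ell=\log(e/Z)$, and regard $N=N(s)$ as a function on $\mathbb R^p$. The plan is to split the $p$ constraints into $O(k\ell)$ groups that are all well satisfied around one common point, and then to combine the groups by (C).

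*Choice of the point.* Let $W=(1-q)^N$, so that $qN\le\log(1/W)$. Concavity of $x\log(1/x)$ gives $\mathrm E[qNW]\le Z\log(1/Z)\le Z\ell$. With $G$ the random set from the preceding proof,
$$\mathrm E_G\int_{K_s^G}\Big(1-\frac{qN}{1000\ell}\Big)d\gamma=\mathrm E\Big[W\Big(1-\frac{qN}{1000\ell}\Big)\Big]\ge0.999Z.$$
Fix a realization of $G$ for which the integral is at least $0.999Z$. Put
$$B=K_s^G,\qquad L=\log(1/\gamma(B)),\qquad\nu=\gamma(\,\cdot\mid B),\qquad\nu_j=\nu\{x:\langle u_j,x\rangle>s\}.$$
Then $\gamma(B)\ge0.999Z$, and positivity of the integral bounds $\int N\,d\nu$. Since $\sqrt{2\log(1/0.999)}<0.045$, the hypothesis on $s$ gives
$$L\le\ell,\qquad\sqrt{2L}\le s-\tfrac1{20},\qquad\sum_j\nu_j=\int N\,d\nu\le10^6k\ell.\tag4$$

The measure $\nu$ is log-concave. Let $b$ be its barycenter. Jensen's inequality gives $e^{|b|^2}\le\int e^{\langle b,x\rangle}d\nu\le e^{L+|b|^2/2}$, so $|b|^2\le2L$.

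*Choice of the groups.* Make each index with $\nu_j>1/8$ a group by itself. Collect the other indices one at a time, closing a group as soon as its total weight $\sum\nu_j$ exceeds $1/8$. This gives a partition $G_1,\dots,G_J$ of $\{1,\dots,p\}$ in which every group is a singleton or has weight at most $1/4$. At most one group has weight $\le1/8$, so $J\le1+8\cdot10^6k\ell$ by (4).

Every group satisfies
$$\int_{K_s^{G_i}}e^{\langle\theta,x-b\rangle}d\gamma(x)\ge\frac{e^{-L}}{50}\qquad\text{for all }\theta\in\mathbb R^p.\tag5$$
To see this, first let $G_i$ have weight at most $1/4$. Then $\nu(K_s^{G_i})\ge3/4$. By (D), the part of $K_s^{G_i}$ on which $\langle\theta,x-b\rangle\ge0$ has $\nu$-measure at least $1/e-1/4>1/50$. Since $\gamma\ge e^{-L}\nu$, (5) follows.

If instead $G_i=\{j\}$, then $|b|\le s-1/20$ shows that $K_s^{G_i}$ contains the slab $|\langle u_j,x-b\rangle|\le1/20$. Substituting $x=b+v$ and using symmetry, the integral over this slab equals
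$$e^{-|b|^2/2}\int_{|\langle u_j,v\rangle|\le1/20}\cosh\langle\theta-b,v\rangle\,d\gamma(v)\ge e^{-L}\big(2\Phi(1/20)-1\big)\ge\frac{e^{-L}}{50}.$$

*Combining the groups.* The sets $K_s^{G_i}$ need not be centered, so (C) is applied in a product space. Fix $\delta>0$ and $n\ge2$. For $(x_1,\dots,x_n)\in(\mathbb R^p)^n$, write $\bar x$ for the average, and define
$$S_i=\{x_l-\bar x+b\in K_{s+\delta}^{G_i}\text{ for }l=1,\dots,n\},\qquad O=\{|\bar x-b|<\delta\}.$$
Each $S_i$ is convex and depends only on the residuals $x_l-\bar x$, which are independent of $\bar x$ under $\gamma^n$. It is also invariant under permutations of $x_1,\dots,x_n$. Hence
$$\int_{S_i}x_l\,d\gamma^n=\int_{S_i}\bar x\,d\gamma^n=0\qquad\text{for every }l,$$
and (C) applies.

Because the $u_j$ are unit vectors,
$$(K_s^{G_i})^n\cap O\subseteq S_i,\qquad O\cap\bigcap_iS_i\subseteq(K_{s+2\delta})^n.$$
Independence and (C) now give
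$$F_1(s+2\delta)^n\ge\gamma^n(O)\,\gamma^n\Big(\bigcap_iS_i\Big)\ge\gamma^n(O)\prod_{i=1}^J\gamma^n\big((K_s^{G_i})^n\cap O\big).\tag6$$

For any set $K$ of positive measure, (E) applied to $\xi\sim\gamma(\,\cdot\mid K)$ gives
$$\liminf_n n^{-1}\log\gamma^n(K^n\cap O)\ge\inf_\theta\log\int_Ke^{\langle\theta,x-b\rangle}d\gamma.$$
For $K=\mathbb R^p$ the right side is $-|b|^2/2\ge-L$. For $K=K_s^{G_i}$ it is at least $-L-\log50$ by (5). Take logarithms in (6), divide by $n$, and let $n\to\infty$ and then $\delta\downarrow0$. The result is
$$\log(1/F_1(s))\le L+J(L+\log50)\le Ck\ell^2.\qquad\blacksquare$$

## Proof of Lemma 4

Write $F=F_k(t)$, $z=z_k(t)$, $Z=Z(t)$ and $\Lambda=\log(e/F)$. Note that $t>0$, and set
$$h=\frac{Z}{1000\,C_1(1+t\sqrt Z)}\le0.001,\qquad s=t-h.$$
By Lemma 2, $Z'\le C_1(1+t\sqrt Z)$ on $[s,t]$, so $Z(s)\ge0.999Z$. It follows that
$$s-\sqrt{2\log(1/Z(s))}\ge\tfrac3{20}-0.001-0.045>\tfrac1{10}.$$
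Lemma 3 and (1) therefore give $\log(1/F_1(s))\le Ck\Lambda^2$. Inserting this in Lemma 1,
$$f_k(t)\le C\sqrt k\,\Lambda\,(1+z_+)\,\phi(z)\Big(\frac1Z+\frac t{\sqrt Z}\Big).\tag7$$

The order statistic is a 1-Lipschitz function of $g$. By (F), its median $M$ satisfies $M\le1+m_k$, and $t\le M+z_+$. Thus $t\le(1+m_k)(1+z_+)$.

Next,
$$(1+z_+)^2\phi(z)\le CF\sqrt\Lambda.$$
For $z\ge0$ this holds because the left side is bounded and $F\ge1/2$. For $z<0$ it follows from $\phi(z)\le(1+|z|)\Phi(z)$ and $|z|\le\sqrt{2\Lambda}$.

By these two estimates and (1), the term $1/Z$ in (7) contributes at most $C\sqrt k\,\Lambda^{3/2}$. The term $t/\sqrt Z$ contributes at most
$$C\sqrt k\,(1+m_k)\sqrt F\,\Lambda^{3/2}\le C\sqrt k\,(1+m_k).$$
As $\Lambda\ge1$, the first assertion follows. If $t\sqrt Z\ge1$, then $1/Z\le t/\sqrt Z$, so only the second contribution needs to be counted. $\blacksquare$

## Proof of Theorems 1 and 2

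Suppose first that $\Sigma$ is nonsingular, and fix $t$. If $t_+\sqrt{Z(t)}\le2$, Lemma 2 gives $f_k(t)\le Ck$. Otherwise $t>2$ and
$$\sqrt{2\log(1/Z(t))}\le2\sqrt{\log(t/2)}\le2\sqrt{t/2-1}\le t/2\le t-1.$$
Both hypotheses of Lemma 4 then hold, so $f_k(t)\le C\sqrt k(1+m_k)$. Integrating over $[y,y+\varepsilon]$ proves Theorem 1.

Under the hypothesis of Theorem 2, every $t\ge y$ satisfies, by (1),
$$t>\tfrac15+\sqrt{2\log(1/F_k(t))}\ge\tfrac15-0.045+\sqrt{2\log(1/Z(t))}.$$
The first part of Lemma 4 applies. Since $F_k(t)\ge F_k(y)$, integration proves Theorem 2. Its last sentence follows from $\frac15+\sqrt{2\log(4/3)}<1$.

For general $\Sigma$, apply these conclusions to $\sqrt{1-1/n}\,X+n^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. The $k$-th order statistic of this vector converges in $L^1$ to $k\text{-max}(X)$. The limit has no atoms, because no $X_j$ has any. Hence $m_k$, $F_k(y)$ and the interval probabilities all converge, and the strict inequality assumed in Theorem 2 holds for all large $n$. $\blacksquare$

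## Proof of Theorem 3

Suppose $w\le10\sqrt k$. Let $\xi$ be standard Gaussian in $\mathbb R^2$, and put
$$X_j=\xi_1\cos(\pi j/k)+\xi_2\sin(\pi j/k),\qquad j=1,\dots,2k.$$
Then $\mathrm E\|X\|_\infty\le\mathrm E|\xi|\le2$. Since $X_{j+k}=-X_j$,
$$0\le k\text{-max}(X)=\min_j|X_j|\le\frac{\pi|\xi|}{2k}.$$
The interval $[0,\pi/k]$ therefore has probability at least $\Pr(|\xi|\le2)=1-e^{-2}$. This suffices because $k+\sqrt k\,w\le11k$.

Suppose $w>10\sqrt k$. Take $p=\lfloor e^{w^2/2}/2\rfloor$ independent components, so that $\mathrm E\|X\|_\infty\le\sqrt{2\log(2p)}\le w$ and $p/k\ge e^{w^2/4}$. Define $y$ by $1-\Phi(y)=k/p$, which gives $y\ge cw$. By Stirling's formula,
$$f_k(y)=k\binom pk\Big(\frac kp\Big)^k\Big(1-\frac kp\Big)^{p-k}\frac{\phi(y)}{1-\Phi(y)}\ge c\sqrt k\,y\ge c\sqrt k\,w.$$
Here $k\le\sqrt k\,w$ and $f_k$ is continuous, so any sufficiently small $\varepsilon$ works. $\blacksquare$

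## Discussion of applications of Theorems 1 and 2 to multiple testing

Consider the setting of Kozbur (2021). The statistics $T_1,\dots,T_p$ are jointly Gaussian with unit variances, and the hypotheses are $H_{0j}:\mathrm E[T_j]\le0$. Let $I$ index the true hypotheses, with $|I|\ge k$. The $k$-family-wise error rate, $k\text{-}\mathsf{FWER}$, is the probability of rejecting at least $k$ of them.

Take the step-down procedure of Romano and Wolf (2007), with estimated critical values $\hat c_K$ that increase with the index set $K$. Their Theorem 2.1 gives
$$k\text{-}\mathsf{FWER}\le\Pr\big(k\text{-max}(T_j:j\in I)>\hat c_I\big).$$
Put $X=(T_j-\mathrm E[T_j])_{j\in I}$, and let $c^*$ be a $1-\alpha$ quantile of $k\text{-max}(X)$. Suppose that $\Pr(\hat c_I<c^*-\eta)\le\delta$. Since $T_j\le X_j$ for $j\in I$, Theorem 1 yields
$$k\text{-}\mathsf{FWER}\le\alpha+\delta+\Pr\big(k\text{-max}(X)\in[c^*-\eta,c^*]\big)\le\alpha+\delta+C\eta\,(k+\sqrt k\,m_k).$$

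If also $\alpha\le1/8$ and $c^*-\eta\ge1$, then
$$k\text{-}\mathsf{FWER}\le\alpha+\delta+C\eta\sqrt k\,(1+m_k).$$
Indeed, let $y$ be the smallest point of $[c^*-\eta,c^*]$ with $F_k(y)\ge3/4$. Either $y=c^*-\eta$, or $[y,c^*]$ has probability at least $1/8$. In both cases the probability of $[c^*-\eta,c^*]$ is at most eight times that of $[y,c^*]$, and Theorem 2 bounds the latter.

Thus an error $\eta=o\big(1/(\sqrt k(1+m_k))\big)$ in the critical value is asymptotically harmless under every correlation structure. The earlier bound required $\eta=o\big(1/(k(1+\mathrm E\|X\|_\infty))\big)$.

## Additional remarks

First, Theorems 1 and 2 also cover the two-sided statistic $k\text{-max}(|X_1|,\dots,|X_p|)$. It equals $k\text{-max}$ of the vector $(X,-X)$, and singular covariance matrices are allowed.

Second, some restriction on $y$ is needed in Theorem 2. In the first example in the proof of Theorem 3, $m_k$ is bounded, yet the interval of length $\pi/k$ starting at the median has probability at least $1/2-e^{-2}$.

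Third, the universal constants have not been optimized and are large. For small $k$, Kozbur's explicit bound remains numerically better.

Finally, the proof uses the fact that the components are centered with equal variances. Whether the order $k+\sqrt{k\log(p/k)}$ also holds for arbitrary means, which would close the gap in Qin et al. (2026) for all halfspaces, is not settled here.
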